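\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{assumption}{Regularity Conditions}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\bU}{\mathbf U}
\newcommand{\bY}{\mathbf Y}
\newcommand{\by}{\mathbf y}
\newcommand{\CVPE}{\mathrm{CVPE}}

\title{\textbf{Archimedean Twins and the Limits of Prediction-Based Selection of Conditional Copula Families}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The family of a conditional copula model is often chosen by cross-validated prediction error. For a pair of responses, this criterion sees a copula only through its regression function $r(v)=E(U\mid V=v)$. We ask which copulas it can tell apart. We show that every copula with $C(v,v)<v$ on $(0,1)$ for which $r(v)+v/2$ is nondecreasing shares its regression function with exactly one Archimedean copula, and that the constant $1/2$ cannot be increased. The twin of the Gaussian copula with correlation $\theta\in(0,1)$ has upper tail dependence coefficient $2-2^{1-\theta^2/2}$. Within the Archimedean class, the regression function can be inverted stably: $\|C_1-C_2\|_\infty\le5\|r_1-r_2\|_1^{1/2}$, with optimal exponent and no condition on the generators. Together with an identification theorem in higher dimensions, this proves that the criterion selects consistently among Archimedean families fitted by local likelihood.
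\end{abstract}

\section{Introduction}

A conditional copula describes how the dependence between several responses changes with a covariate. In the semiparametric model of \citet{acar}, the copula belongs to a parametric family, and its parameter is an unknown function of the covariate that is estimated by local likelihood. \citet{muia} studies uniform convergence of this estimator for several responses and covariates.

In both papers the family is chosen by cross-validated prediction error (CVPE). Each pseudo-observation is predicted by its conditional mean given the others, and the family with the smallest sum of squared errors is retained. The rationale is that the correct family minimizes the mean squared prediction error. This gives only a weak inequality, since a wrong copula with the right conditional means predicts equally well. The value of the criterion therefore depends on a question about copulas: when is a wrong copula able to reproduce, exactly or nearly, the conditional means of the true one?

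Copula regression functions were studied by \citet{sungur}, with attention to the linear case, and formulas for common families are given by \citet{crane}. \citet{kaiser} derive sharp bounds from the majorization constraint that uniform margins impose. \citet{dette14} show that the usual parametric families fit nonmonotone regression functions poorly, and \citet{dette26} test the fit of a copula model at the level of its regression function. These works pass from a copula to its regression function. We go in the opposite direction.

The closest precedent concerns a different summary of dependence. \citet{genest} showed that a bivariate Archimedean copula can be reconstructed from its Kendall distribution, and they described the distributions that occur; see \citet{dietrich} for uniqueness in higher dimensions. There the bivariate generator is given by an explicit integral. For the regression function, the generator solves a nonlinear integral equation. A constant regression function leads to the equation of \citet{puri} for the exponential law. The results of \citet{kasper} imply that the regression function depends continuously on an Archimedean copula. We are not aware of earlier work on which regression functions occur, on the modulus of continuity of the inverse map, or on a proof of consistency for CVPE.

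We make three contributions. First, we construct an Archimedean copula with any prescribed regression function whose slope is at least $-1/2$, subject only to the constraint imposed by the margins (Theorem~\ref{thm:exist}). Thus many common copulas have an \emph{Archimedean twin} that makes exactly the same predictions, although its tails can be quite different. Second, we prove a sharp H\"older bound for the inverse map, valid for all bivariate Archimedean copulas (Theorem~\ref{thm:stab}). Third, we prove identification in higher dimensions and consistency of CVPE among Archimedean families, with data-driven bandwidths (Theorems~\ref{thm:multi} and~\ref{thm:cvpe}).

Section~\ref{sec:setup} sets up the model, and Section~\ref{sec:tuning} describes the selection criterion. Section~\ref{sec:main} contains the main results. Section~\ref{sec:examples} shows that they are sharp and treats the Gaussian twin. Two auxiliary lemmas are proved in the Appendix.

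\section{Model Setup and Local Likelihood Estimation}\label{sec:setup}

Let $(\bU_i,\bY_i)$, $i=1,\dots,N$, be independent copies of $(\bU,\bY)$, where $\bY\in\mathbb R^s$ and the law of $\bU\in(0,1)^n$ given $\bY=\by$ is a copula $C_\by$. As in \citet{muia}, the conditional margins are taken as known. There are finitely many candidate families $\{C_{j,\nu}:\nu\in\mathbb R\}$, $j=0,\dots,Q$, with densities $c_{j,\nu}$. The link function is absorbed into the parameter $\nu$. The leave-one-out local likelihood estimator $\hat\nu_{j,h,-i}$ at $\bY_i$ is the intercept of a maximizer of
\begin{equation}\label{eq:loclik}
\boldsymbol\gamma\mapsto\sum_{l\ne i}K_h(\bY_l-\bY_i)\,
\log c_{j,\,\boldsymbol\phi_p(\bY_l-\bY_i)^\top\boldsymbol\gamma}(\bU_l),
\qquad\boldsymbol\gamma\in\Gamma_j .
\end{equation}
Here $K_h=h^{-s}K(\cdot/h)$, the vector $\boldsymbol\phi_p$ lists the monomials of degree at most $p$, and $\Gamma_j$ is compact. We write $J_j$ for the set of intercepts of elements of $\Gamma_j$.

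For a bivariate copula $C$ and $(U,V)\sim C$, let $r_C(v)=E(U\mid V=v)$. Regression functions that agree almost everywhere are identified. For $r:(0,1)\to[0,1]$ put $\Delta_r(v)=\int_0^vr-v^2/2$. Since $\int_0^1C(u,v)\,du=\int_0^v(1-r_C)$,
\begin{equation}\label{eq:gap}
\Delta_{r_C}(v)=\int_0^1\{\min(u,v)-C(u,v)\}\,du .
\end{equation}
Hence $\Delta_{r_C}\ge0$, $\Delta_{r_C}(1)=0$, and $\Delta_{r_C}(v)=0$ if and only if $C(v,v)=v$.

We parametrize bivariate Archimedean copulas by \emph{speed functions}, by which we mean nondecreasing functions $q:(0,1)\to(0,\infty)$. The function $\varphi(v)=\int_v^1dw/q(w)$ is a convex generator, and every generator arises in this way. Let $G$ be the inverse of $\varphi$, extended by zero beyond $\varphi(0)\le\infty$. The copula is
\[
C(u,v)=G(\varphi(u)+\varphi(v)),
\]
and it is called strict if $\varphi(0)=\infty$. Multiplying $q$ by a constant does not change $C$. Put $f=q\circ G$ on $(0,\varphi(0))$ and $f=0$ beyond. Then $f=-G'$ almost everywhere, and $f$ is a nonincreasing probability density on $(0,\infty)$. We often substitute $w=G(x)$, for which $|dw|=f(x)\,dx$.

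Almost everywhere, $P(U\le u\mid V=v)=\partial_vC(u,v)=f(\varphi(u)+\varphi(v))/q(v)$. Integrating over $u$ gives
\begin{equation}\label{eq:T}
1-r_C(v)=\frac{Tq(v)}{q(v)},\qquad
Tq(v):=\int_0^\infty f(x)f(x+\varphi(v))\,dx .
\end{equation}
Since $\int_0^\infty f(x+\varphi(v))^2dx=\int_0^vq$, we also have
\begin{equation}\label{eq:T0}
T_0q(v):=Tq(v)-\frac12\int_0^vq=\int_0^\infty B(x,x+\varphi(v))\,dx,
\qquad B(x,y):=f(x)f(y)-\tfrac12f(y)^2 .
\end{equation}
On $\{0<x\le y\}$ the function $B$ is nonnegative and nonincreasing in each argument. In particular, $T_0q$ is nonnegative and nondecreasing.

\section{Model Tuning}\label{sec:tuning}

\subsection{Bandwidth Selection}

For each family, a bandwidth $h_j$ is chosen from a nonrandom finite set $\mathcal H_N\subset(0,1)$. The usual choice maximizes the cross-validated likelihood. Our results allow any data-dependent rule.

\subsection{Copula Family Selection}

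For an $n$-dimensional copula $C$, let $m_{C,k}(\mathbf u_{-k})=E_C(U_k\mid\bU_{-k}=\mathbf u_{-k})$. With $\hat C_{j,h,i}=C_{j,\hat\nu_{j,h,-i}}$, the selected family minimizes
\[
\CVPE_j=\sum_{i=1}^N\sum_{k=1}^n\bigl\{U_{ki}-m_{\hat C_{j,h_j,i},k}(\bU_{-k,i})\bigr\}^2 .
\]
The increase in expected squared error caused by predicting with $C'$ when $C$ is true is
\[
\mathcal R(C',C)=\sum_{k=1}^n\int(m_{C',k}-m_{C,k})^2\,dC .
\]
For exchangeable bivariate copulas, $\mathcal R(C',C)=2\|r_{C'}-r_C\|_2^2$.

\section{Main Results}\label{sec:main}

\subsection{Stability of the Inverse Map}

We first show that the operator $T$ preserves order, with an explicit remainder.

\begin{lemma}\label{lem:compare}
Let $q\le\tilde q$ be speed functions, and let $\varphi,G,f$ belong to $q$. On $(0,\varphi(0))$ define
\[
\beta=(q/\tilde q)\circ G,\qquad H=(q\tilde q)\circ G,
\]
and put $\beta=1$, $H=0$ beyond $\varphi(0)$. Then, for $v\in(0,1)$ and $t=\varphi(v)$,
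\[
T\tilde q(v)-Tq(v)\ge\frac12\int_0^\infty H(x+t)\{1-\beta(x)\}\,dx .
\]
\end{lemma}

\begin{proof}
Objects belonging to $\tilde q$ carry a tilde. Let $g(x)=\int_0^x\beta$. Then $g=\tilde\varphi\circ G$ on $(0,\varphi(0))$, and $g\ge\tilde\varphi(0)$ beyond. Therefore
\[
f=(\tilde f\circ g)\,\beta,\qquad H=(\tilde f\circ g)^2\beta .
\]
Put $\sigma(x)=\int_0^x\beta(z)\beta(z+t)\,dz$. Because $\beta\le1$, we have $\sigma(x)\le g(x)$ and $\sigma(x)+g(t)\le g(x+t)$. The monotonicity of $\tilde B$ gives
\begin{align*}
Tq(v)&=\int_0^\infty\tilde B(g(x),g(x+t))\,\sigma'(x)\,dx+\frac12\int_0^\infty H(x+t)\beta(x)\,dx\\
&\le\int_0^\infty\tilde B(\sigma(x),\sigma(x)+g(t))\,\sigma'(x)\,dx+\frac12\int_0^\infty H(x+t)\beta(x)\,dx .
\end{align*}
As $g(t)=\tilde\varphi(v)$, the first integral in the last line is at most $T_0\tilde q(v)=T\tilde q(v)-\frac12\int_0^v\tilde q$. Finally, $\int_0^v\tilde q=\int_0^\infty H(x+t)\,dx$.
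\end{proof}

All regression functions have integral $1/2$. The next lemma combines this fact with Lemma~\ref{lem:compare} by passing to the minimum of two speed functions. The device is borrowed from the treatment of order-preserving, integral-preserving maps by \citet{crandall}.

\begin{lemma}\label{lem:basic}
Let $q_1,q_2$ be speed functions with regression functions $r_1,r_2$. Let $\varphi,G$ belong to $q=\min(q_1,q_2)$, and let $\beta_i,H_i$ be the functions of Lemma~\ref{lem:compare} for the pair $q\le q_i$. Put $V_2=\{q_2\le q_1\}$, $V_1=(0,1)\setminus V_2$ and $E_i=\varphi(V_i)$. Then
\[
\sum_{i=1}^2\int_{E_i}\int_0^\infty H_i(x+t)\{1-\beta_i(x)\}\,dx\,dt\le\|r_1-r_2\|_1 .
\]
\end{lemma}

\begin{proof}
Let $r$ be the regression function of $q$. On $V_i$ we have $q=q_i$, so $r-r_i=(Tq_i-Tq)/q$ there. By Lemma~\ref{lem:compare} and the substitution $t=\varphi(v)$, the left side is at most
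\[
2\sum_{i=1}^2\int_{V_i}(r-r_i)=2\int_{V_2}(r_1-r_2)\le\|r_1-r_2\|_1 .
\]
Both steps use $\int r=\int r_1=\int r_2$.
\end{proof}

\begin{theorem}\label{thm:stab}
Let $C_1,C_2$ be bivariate Archimedean copulas, and put $\eta=\|r_{C_1}-r_{C_2}\|_1$.
\begin{enumerate}[label=(\roman*)]
\item If $b\in(0,1)$ and the generators are scaled so that $\varphi_1(b)=\varphi_2(b)$, then
\[
\int_b^1|\varphi_1'-\varphi_2'|\;\cdot\int_0^b\min(q_1,q_2)\le2\eta .
\]
\item $\|C_1-C_2\|_\infty\le5\sqrt\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i)} We use the notation of Lemma~\ref{lem:basic}. By the choice of scale,
\[
\delta:=\int_b^1\Bigl(\frac1{q_1}-\frac1{q_2}\Bigr)_+=\int_b^1\Bigl(\frac1{q_2}-\frac1{q_1}\Bigr)_+=\frac12\int_b^1|\varphi_1'-\varphi_2'| .
\]
Thus $\int_0^{\varphi(b)}(1-\beta_i)=\int_b^1(1/q-1/q_i)=\delta$ for $i=1,2$. For $x\le\varphi(b)$ we have $H_i(x+t)\ge f(\varphi(b)+t)^2$. The sets $E_1,E_2$ partition $(0,\varphi(0))$, so Lemma~\ref{lem:basic} gives
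\begin{equation}\label{eq:first}
\eta\ge\delta\int_0^\infty f(\varphi(b)+t)^2dt=\delta\int_0^bq .
\end{equation}

\medskip\noindent\textbf{(ii)} Suppose that $a=C_2(u,v)<b=C_1(u,v)$. Then $0<b<1$ and $u,v\ge b$. Scale the generators as in (i). We have $\varphi_1(b)=\varphi_1(u)+\varphi_1(v)$ and $\varphi_2(a)\le\varphi_2(u)+\varphi_2(v)$, while $\varphi_2-\varphi_1\le\delta$ on $[b,1]$. Hence
\begin{equation}\label{eq:ab}
\int_a^b\frac{dw}{q_2(w)}=\varphi_2(a)-\varphi_2(b)\le2\delta ,
\end{equation}
and in particular $\delta>0$.

We apply Lemma~\ref{lem:basic} again, now to the pair $(q_1,q_2/2)$, which has the same regression functions. Let $\bar\varphi,\bar G$ belong to $\bar q=\min(q_1,q_2/2)$, and write $\bar\beta,\bar H,\bar E$ for the new $\beta_2,H_2,E_2$. Put $t_a=\bar\varphi(a)\le\infty$ and $t_b=\bar\varphi(b)$. With $|\cdot|$ denoting Lebesgue measure,
\[
|(0,t_b)\cap\bar E|=\int_b^1\frac2{q_2}\mathbf1\{q_2\le2q_1\}\ge\delta,\qquad
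|(0,t_b)\setminus\bar E|=\int_b^1\frac1{q_1}\mathbf1\{q_2>2q_1\}\le2\delta .
\]
It follows that $|(0,3\delta)\cap\bar E|\ge\delta$, by the first bound if $t_b\le3\delta$ and by the second otherwise. Since $\bar H$ is nonincreasing, Lemma~\ref{lem:basic} yields
\[
\eta\ge\delta\int_{t_b}^{t_a}\bar H(x+3\delta)\{1-\bar\beta(x)\}\,dx .
\]
By \eqref{eq:ab}, $\int_{t_b}^{t_a}\bar\beta=\int_a^b2/q_2\le4\delta$. As $0\le\bar\beta\le1$ and $\bar H$ is nonincreasing,
\[
\int_{t_b}^{t_a}\bar H(x+3\delta)\bar\beta(x)\,dx\le\int_{t_b+3\delta}^{t_b+7\delta}\bar H .
\]
Let $e=\max\{a,\bar G(t_b+7\delta)\}$. If $e>a$, then $t_b+7\delta<t_a$, and the last two displays give
\[
\eta\ge\delta\int_{t_b+7\delta}^{t_a}\bar H=\frac\delta2\int_a^eq_2 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:ab},
\[
(e-a)^2\le\int_a^eq_2\int_a^e\frac1{q_2}\le4\eta ,
\]
and this is trivial if $e=a$. Moreover, $\int_e^b1/q\le\int_e^b1/\bar q\le7\delta$, so \eqref{eq:first} gives
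\[
(b-e)^2\le\int_e^bq\int_e^b\frac1q\le7\eta .
\]
Therefore $b-a\le(2+\sqrt7)\sqrt\eta\le5\sqrt\eta$. Exchanging $C_1$ and $C_2$ completes the proof.
\end{proof}

\subsection{Existence of Archimedean Twins}

By \eqref{eq:T}, prescribing the regression function $r=1-\rho$ amounts to solving $Tq=\rho q$ with $q$ nondecreasing. We write this equation as $\rho q-\frac12\int_0^vq=T_0q$ and invert the left side.

\begin{lemma}\label{lem:volterra}
Let $\rho:(0,1)\to[\rho_0,1]$ with $\rho_0>0$, and suppose that $\rho(v)-v/2$ is nonincreasing. For bounded Borel $F$, the equation
\[
\rho(v)z(v)-\frac12\int_0^vz=F(v)
\]
has a unique bounded solution $z=\mathcal VF$, and $\mathcal V$ is continuous in the $L_1$ norm. If $F\ge0$, then $F\le z\le L\sup F$, where $L=\rho_0^{-1}e^{1/(2\rho_0)}$. If in addition $F$ is nondecreasing, so is $z$.
\end{lemma}

\begin{proof}
This is a linear Volterra equation with a bounded nonnegative kernel. Its Neumann series gives existence, uniqueness, continuity and positivity, and Gronwall's inequality gives the upper bound. For the last claim, fix $v_0$ and put $d(v)=z(v)-z(v_0)$. For $v>v_0$,
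\[
\rho(v)d(v)-\frac12\int_{v_0}^vd=F(v)-F(v_0)+z(v_0)\Bigl\{\rho(v_0)-\rho(v)+\frac{v-v_0}2\Bigr\}\ge0 .
\]
Positivity for the same equation on $(v_0,1)$ gives $d\ge0$.
\end{proof}

\begin{theorem}\label{thm:exist}
Let $r:(0,1)\to[0,1]$ be such that $r(v)+v/2$ is nondecreasing. Then $r$ is the regression function of an Archimedean copula if and only if
\begin{equation}\label{eq:major}
\int_0^1r=\frac12\qquad\text{and}\qquad\int_0^vr>\frac{v^2}2\quad\text{for all }v\in(0,1).
\end{equation}
This copula is unique.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:gap}, because an Archimedean copula satisfies $C(v,v)<v$ on $(0,1)$. Uniqueness follows from Theorem~\ref{thm:stab}. For existence, put $\rho=1-r$, and assume at first that $\rho\ge\rho_0>0$. The first step uses the perturbation argument familiar from proofs of the Krein--Rutman theorem.

\medskip\noindent\textit{Step 1: a perturbed eigenvalue problem.}
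For $0<\varepsilon<1$, let $\mathcal K_\varepsilon$ be the set of nondecreasing $q$ with $\int_0^1q=1$ and $\varepsilon/(2L)\le q\le2L/\varepsilon$. It is nonempty and convex, and it is compact in $L_1$ by Helly's theorem. For $q\in\mathcal K_\varepsilon$ we have $0\le T_0q\le\int f^2=\int q=1$, and $T_0q$ is nondecreasing. By Lemma~\ref{lem:volterra}, $z=\mathcal V(T_0q+\varepsilon)$ is nondecreasing with values in $[\varepsilon,2L]$. Hence $q\mapsto z/\int z$ maps $\mathcal K_\varepsilon$ into itself.

Convergence in $L_1$ of monotone functions implies convergence almost everywhere, so this map is continuous by Lemma~\ref{lem:cont}. Schauder's theorem gives $q_\varepsilon\in\mathcal K_\varepsilon$ and $0<\lambda_\varepsilon\le2L$ such that $\lambda_\varepsilon q_\varepsilon\le2L$ and
\begin{equation}\label{eq:eigen}
\lambda_\varepsilon\Bigl(\rho q_\varepsilon-\frac12\int_0^vq_\varepsilon\Bigr)=Tq_\varepsilon-\frac12\int_0^vq_\varepsilon+\varepsilon .
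\end{equation}
Divide by $q_\varepsilon$ and integrate over $(0,1)$. Both $\rho$ and $Tq_\varepsilon/q_\varepsilon$ have integral $1/2$, so
\[
(\lambda_\varepsilon-1)\Bigl(\frac12-\pi_\varepsilon\Bigr)=\varepsilon\int_0^1\frac1{q_\varepsilon}>0,
\qquad
\pi_\varepsilon:=\int_0^1\frac{\int_0^vq_\varepsilon}{2q_\varepsilon(v)}\,dv\le\frac14 .
\]
Thus $\lambda_\varepsilon>1$ and $q_\varepsilon\le2L$.

\medskip\noindent\textit{Step 2: removing the perturbation.}
Along a sequence $\varepsilon\to0$, we have $\lambda_\varepsilon\to\lambda\in[1,2L]$ and $q_\varepsilon\to q$ almost everywhere, where $q$ is nondecreasing and bounded, and $\int q=1$. Let $a=\inf\{v:q(v)>0\}<1$. By Lemma~\ref{lem:cont} we may pass to the limit in \eqref{eq:eigen}:
\begin{equation}\label{eq:limit}
\lambda\Bigl(\rho q-\frac12\int_a^vq\Bigr)=Tq-\frac12\int_a^vq\qquad\text{almost everywhere on }(a,1).
\end{equation}
Divide by $q$ and integrate over $(a,1)$. We have $\int_a^1\rho=(1-a)^2/2+\Delta_r(a)$, and $\int_a^1Tq/q=(1-a)^2/2$ by the same lemma. Hence
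\[
(\lambda-1)\Bigl\{\frac{(1-a)^2}2-\pi\Bigr\}+\lambda\Delta_r(a)=0,
\qquad
\pi:=\int_a^1\frac{\int_a^vq}{2q(v)}\,dv\le\frac{(1-a)^2}4 .
\]
Both terms on the left are nonnegative, so $\lambda=1$ and $\Delta_r(a)=0$. By \eqref{eq:major}, $a=0$. Thus $q$ is a speed function, and \eqref{eq:limit} reads $Tq=\rho q$.

\medskip\noindent\textit{Step 3: the general case.}
The functions $r_k=(1-1/k)r+1/(2k)$ satisfy the hypotheses of the theorem and \eqref{eq:major}, and $1-r_k\ge1/(2k)$. Let $C_k$ be the corresponding Archimedean copulas. A subsequence converges uniformly to a copula $C$, which is associative because the $C_k$ are associative and $1$-Lipschitz in each argument. Passing to the limit in \eqref{eq:gap} gives $r_C=r$, and then \eqref{eq:major} gives $C(v,v)<v$ on $(0,1)$. An associative copula with this property is Archimedean \citep[Theorem~4.1.6]{nelsen}.
\end{proof}

\begin{corollary}\label{cor:twin}
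Let $C$ be a bivariate copula such that $C(v,v)<v$ on $(0,1)$ and $r_C(v)+v/2$ is nondecreasing. There is exactly one Archimedean copula $C^{\mathrm A}$ with the same regression function. It has the same Spearman's rho as $C$. If $C$ is exchangeable, then
\[
\mathcal R(C^{\mathrm A},C)=\mathcal R(C,C^{\mathrm A})=0 .
\]
\end{corollary}

\begin{proof}
Condition \eqref{eq:major} follows from \eqref{eq:gap}, and Spearman's rho equals $12\int_0^1v\,r_C(v)\,dv-3$.
\end{proof}

\begin{remark}\label{rem:twin}
The corollary covers Gaussian copulas with correlation in $(0,1)$, all Farlie--Gumbel--Morgenstern copulas, the survival Clayton and Gumbel copulas with positive dependence, and all mixtures of these. A family $\{C_\theta\}$ of such copulas and its twin family $\{C_\theta^{\mathrm A}\}$ offer the same set of predictors. If both are calibrated by local least squares, or by inverting a local estimate of Spearman's rho, with the same tuning, then their CVPE values coincide for every sample. Calibration by likelihood may break the tie, since the two likelihoods need not choose the same $\theta$. Any such preference comes from the fitting method, as neither family can attain a lower prediction risk than the other.
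\end{remark}

\subsection{Identification in Higher Dimensions}

An $n$-dimensional Archimedean copula has the form $G(\varphi(u_1)+\dots+\varphi(u_n))$. We use two published results. First, such a copula has a density if and only if $G^{(n-1)}$ exists and is absolutely continuous on $(0,\infty)$, and then $(-1)^{n-1}G^{(n-1)}$ is nonnegative and nonincreasing \citep[Sections~2 and~4]{mcneil}. Second, let $k$ be positive and continuous on $[t_0,\infty)$, and let $\omega$ be a finite absolutely continuous measure on $(0,\infty)$. If $k(t)=\int k(t+x)\,\omega(dx)$ for all $t\ge t_0$, then $k$ is a multiple of an exponential function \citep{lau}.

\begin{theorem}\label{thm:multi}
Let $n\ge3$, and let $C_1,C_2$ be strict $n$-dimensional Archimedean copulas with densities. If $m_{C_1,1}=m_{C_2,1}$ Lebesgue-almost everywhere, then $C_1=C_2$.
\end{theorem}

\begin{proof}
Let $k_i=(-1)^{n-1}G_i^{(n-1)}$, which is continuous, nonincreasing and, by strictness, positive. Under $C_i$, the probability that $\varphi_i(U_1)>x$ given the other coordinates is $k_i(x+t)/k_i(t)$, where $t=\sum_{l\ge2}\varphi_i(u_l)$. Hence
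\begin{equation}\label{eq:Lambda}
1-m_{C_i,1}(u_2,\dots,u_n)=\Lambda_i(t):=\frac1{k_i(t)}\int_0^\infty f_i(x)k_i(x+t)\,dx .
\end{equation}
The function $\Lambda_i$ is positive, continuous and locally of bounded variation on $(0,\infty)$. Let all arguments but one, and then all but two, tend to $1$. This shows that $\mu:=\Lambda_1\circ\varphi_1=\Lambda_2\circ\varphi_2$ and
\[
\mu(C_1(u,v))=\mu(C_2(u,v)),\qquad u,v\in(0,1),
\]
where $C_i(u,v)$ denotes the bivariate margin.

For fixed $v$, the map $C_i(\cdot,v)$ is an increasing homeomorphism from $[u,1]$ onto $[C_i(u,v),v]$. So $\mu$ has the same finite total variation on $[C_1(u,v),v]$ and on $[C_2(u,v),v]$. Consequently $\mu$ is constant between $C_1(u,v)$ and $C_2(u,v)$.

Let $\Sigma$ be the set of $w\in(0,1)$ having no neighborhood on which $\mu$ is constant. As $\mu$ is continuous, $\Sigma$ has no isolated points. If $w\in\Sigma$ and $C_1(u,v)=w$, then $C_2(u,v)=w$. Otherwise a small change of $u$ would put $w$ strictly between the two values. In terms of the continuously differentiable function $g=\varphi_2\circ G_1$, this says that
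\[
g(x)+g(t-x)=g(t),\qquad0<x<t,\quad t\in\varphi_1(\Sigma).
\]
Taking difference quotients in $t$ along $\varphi_1(\Sigma)$ gives $g'(t-x)=g'(t)$. Thus $g$ is linear on $[0,t_*)$, where $t_*=\sup\varphi_1(\Sigma)$, with $t_*=0$ if $\Sigma$ is empty. After rescaling, $G_1=G_2$ on $[0,t_*)$. This finishes the proof if $t_*=\infty$.

If $t_*<\infty$, then $\Lambda_1$ and $\Lambda_2$ equal the same constant $c>0$ on $(t_*,\infty)$. By \eqref{eq:Lambda} and the Lau--Rao theorem, each $k_i$ is exponential there. Since $G_i(\infty)=0$, it follows that $G_i(t)=G_1(t_*)e^{-\lambda_i(t-t_*)}$ for $t\ge t_*$, with $\lambda_i>0$. If $t_*=0$, both copulas are the independence copula. If $t_*>0$, then \eqref{eq:Lambda} gives
\[
c=\int_0^{t_*}f_1(x)e^{-\lambda_ix}dx+\frac12G_1(t_*)e^{-\lambda_it_*},\qquad i=1,2 .
\]
The right side is strictly decreasing in $\lambda_i$, so $\lambda_1=\lambda_2$.
\end{proof}

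\begin{remark}
Corollary~\ref{cor:twin} does not extend to $n\ge3$. For a Gaussian copula with common positive correlation, $m_{C,1}\to1$ as $u_n\to1$ with the other arguments fixed. By \eqref{eq:Lambda}, the limit is less than $1$ for every strict Archimedean copula with a density.
\end{remark}

\subsection{Consistency of Family Selection}

\begin{assumption}
We work under the following conditions.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item $\bY$ has a bounded density $f_\bY$.
\item $K$ is bounded, nonnegative and supported on $[-1,1]^s$, and $\int K=1$.
\item $\sum_{h\in\mathcal H_N}\{h^s+(Nh^s)^{-1}\}\to0$.
\item Each $C_{j,\nu}$ is Archimedean, and $c_{j,\nu}(\mathbf u)$ is positive and continuous in $\nu$ for every $\mathbf u\in(0,1)^n$. The maximizer of \eqref{eq:loclik} is chosen as a Borel function of $\bY_i$ and of the observations $l\ne i$ with $\|\bY_l-\bY_i\|_\infty\le h$.
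\item $C_\by=C_{0,\nu(\by)}$ for a Borel function $\nu(\cdot)$ with $(\nu(\by),0,\dots,0)\in\Gamma_0$. The map $\nu\mapsto C_{0,\nu}$ is injective, and for every compact interval $I$,
\[
\sup_{\nu\in I}\int\sup_{\nu'\in I}(\log c_{0,\nu'})^2\,c_{0,\nu}<\infty .
\]
\end{enumerate}
\end{assumption}

Condition (R3) holds for a geometric grid with fixed ratio if $h_{\max}\to0$ and $Nh_{\min}^s\to\infty$. The log-densities may be unbounded. The local likelihood of a wrong family is not required to have a unique population maximizer.

\begin{theorem}\label{thm:cvpe}
Assume \textup{(R1)--(R5)}, and let $n\ge2$. For $j\ge1$ put
\[
d_j(\by)=\inf_{\nu\in J_j}\|C_{j,\nu}-C_\by\|_\infty,\qquad
\mathcal E_j=E\Bigl[\inf_{\nu\in J_j}\mathcal R(C_{j,\nu},C_\bY)\Bigr].
\]
Then
\begin{equation}\label{eq:cvpe}
N^{-1}(\CVPE_j-\CVPE_0)\ge\mathcal E_j-o_p(1),
\end{equation}
and $\mathcal E_j>0$ whenever $P\{d_j(\bY)>0\}>0$. If this holds for all $j\ge1$, the true family is selected with probability tending to one. For $n=2$,
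\[
\mathcal E_j\ge\frac2{625}\,E\bigl[d_j(\bY)^4\bigr].
\]
\end{theorem}

\begin{proof}
\textit{Expansion of the criterion.}
Let $e_{j,i}(h)=\mathcal R(\hat C_{j,h,i},C_{\bY_i})$ and
\[
Z_{j,i}(h)=\sum_{k=1}^n\Bigl[\bigl\{U_{ki}-m_{\hat C_{j,h,i},k}(\bU_{-k,i})\bigr\}^2-\bigl\{U_{ki}-m_{C_{\bY_i},k}(\bU_{-k,i})\bigr\}^2\Bigr]-e_{j,i}(h).
\]
Then $|Z_{j,i}(h)|\le2n$. Condition on all covariates. Since $\hat C_{j,h,i}$ does not involve $\bU_i$, each $Z_{j,i}(h)$ is centered. By (R4), $Z_{j,i}(h)$ and $Z_{j,l}(h)$ are independent when $\|\bY_i-\bY_l\|_\infty>2h$. Therefore
\[
E\max_{h\in\mathcal H_N}\Bigl(\frac1N\sum_iZ_{j,i}(h)\Bigr)^2\le4n^2\sum_{h\in\mathcal H_N}\Bigl\{\frac1N+\|f_\bY\|_\infty(4h)^s\Bigr\}\to0 ,
\]
and so
\[
N^{-1}(\CVPE_j-\CVPE_0)=\frac1N\sum_ie_{j,i}(h_j)-\frac1N\sum_ie_{0,i}(h_0)+o_p(1).
\]
The first average is at least $\mathcal E_j-o_p(1)$ by the law of large numbers.

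\medskip\noindent\textit{The true family.}
For copulas with densities $c,c'$, let $p_k,p_k'$ be the densities of $\bU_{-k}$. Then
\[
|m_{C',k}-m_{C,k}|\,p_k\le|m_{C',k}\,p_k'-m_{C,k}\,p_k|+|p_k'-p_k| .
\]
Integrating gives
\begin{equation}\label{eq:tv}
\mathcal R(C',C)\le2n\|c'-c\|_1 .
\end{equation}
By Scheff\'e's lemma, $\nu\mapsto c_{j,\nu}$ is uniformly continuous from $J_j$ to $L_1$. Lemma~\ref{lem:wald} now yields $\max_iE\max_he_{0,i}(h)\to0$, which proves \eqref{eq:cvpe}.

\medskip\noindent\textit{Positivity.}
By \eqref{eq:tv} and positivity of the densities, $m_{C_{j,\nu},k}$ is continuous in $\nu$ for convergence in Lebesgue measure. Hence $\nu\mapsto\mathcal R(C_{j,\nu},C_\by)$ is continuous and attains its infimum on $J_j$. An Archimedean copula with positive density is strict. If the infimum is zero, Theorem~\ref{thm:stab} or Theorem~\ref{thm:multi} therefore gives $d_j(\by)=0$. For $n=2$, Theorem~\ref{thm:stab} gives
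\[
\mathcal R(C',C)\ge2\|r_{C'}-r_C\|_1^2\ge2\cdot5^{-4}\|C'-C\|_\infty^4 .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{The H\"older exponent.}
The exponent $1/2$ in Theorem~\ref{thm:stab} is optimal, even if the $L_1$ norm is replaced by the $L_2$ norm. Let $C_\theta$ be the Gumbel copula with $\theta>2$, and put $y=-\log v$. Substituting $u=v^z$ in $\int_0^1C_\theta(u,v)\,du$ and differentiating in $v$ gives
\[
1-r_{C_\theta}(v)=\int_0^\infty(ya_\theta-1)\,e^{-y(a_\theta-1)}dz,\qquad a_\theta=z+(1+z^\theta)^{1/\theta}\ge1 .
\]
The same formula with $a_\infty=z+\max(1,z)$ gives $1-v$. The derivative of the integrand with respect to $a_\theta$ is bounded by $y(3+y)$ in absolute value. Also,
\[
0\le\int_0^\infty(a_\theta-a_\infty)\,dz\le\frac1\theta\Bigl(\int_0^1z^\theta dz+\int_1^\infty z^{1-\theta}dz\Bigr)\le\frac2{\theta(\theta-2)} .
\]
Hence $\|r_{C_\theta}-r_{C_{2\theta}}\|_2=O(\theta^{-2})$ as $\theta\to\infty$. On the other hand, $C_\theta(\frac12,\frac12)=2^{-2^{1/\theta}}$, so $\|C_\theta-C_{2\theta}\|_\infty$ is at least a constant multiple of $1/\theta$. In the worst case, the excess prediction error is thus of the order of the fourth power of the distance between the copulas.

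\paragraph{Linear regression.}
The next result shows that $v/2$ in Theorem~\ref{thm:exist} cannot be replaced by $cv$ for any $c>1/2$.

\begin{corollary}\label{cor:linear}
An Archimedean copula with regression function $r(v)=\frac12+\kappa(v-\frac12)$ exists if and only if $\kappa=-1$ or $-\frac12\le\kappa<1$.
\end{corollary}

\begin{proof}
We need $|\kappa|\le1$ for $r$ to take values in $[0,1]$, and $\Delta_r(v)=(1-\kappa)v(1-v)/2$. So $\kappa=1$ is excluded, and Theorem~\ref{thm:exist} covers $-\frac12\le\kappa<1$. The Archimedean copula $\max(u+v-1,0)$ gives $\kappa=-1$.

Now suppose that such a copula exists with $|\kappa|<1$. Then $\rho=1-r$ is continuous and bounded away from zero. Put $A(t)=\int_0^\infty f(x)f(x+t)\,dx$, which is continuous on $(0,\infty)$. By \eqref{eq:T}, $f=A/(\rho\circ G)$ almost everywhere on $(0,\infty)$. Since $f$ is monotone, equality holds everywhere and $f$ is continuous. Moreover, $f_0:=f(0+)$ is finite. Otherwise dominated convergence would give $\rho(G(t))=A(t)/f(t)\to0$ as $t\to0$.

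Thus $f$ is uniformly continuous, and $\int_0^\infty\{f(x)-f(x+t)\}\,dx\le f_0t$. It follows that, as $t\to0$,
\[
A(0)-A(t)=\frac12\int_0^tf^2+\frac12\int_0^\infty\{f(x)-f(x+t)\}^2dx=\frac12f_0^2t+o(t).
\]
Since $\rho(1-)=A(0)/f_0$ and $\rho(G(t))\ge A(t)/f_0$,
\[
-\kappa\{1-G(t)\}=\rho(1-)-\rho(G(t))\le\frac12f_0t+o(t).
\]
As $1-G(t)=f_0t+o(t)$, we conclude that $\kappa\ge-\frac12$.
\end{proof}

\paragraph{The Gaussian twin.}
Recall that the upper tail dependence coefficient is $\lambda_U=\lim_{v\to1}P(U>v\mid V>v)$. It is zero for every Gaussian copula with correlation less than one.

\begin{corollary}\label{cor:gauss}
For $0<\theta<1$, the Archimedean twin of the Gaussian copula with correlation $\theta$ is strict, has a density, and satisfies
\[
\lambda_U=2-2^{1-\theta^2/2}.
\]
\end{corollary}

\begin{proof}
The Gaussian regression function is $r(v)=\Phi(c\,\Phi^{-1}(v))$, where $\Phi$ is the standard normal distribution function and $c^2=\theta^2/(2-\theta^2)<1$. Let $q$ be the speed function of the twin, and define $\rho$ and $A$ as in the preceding proof. If $\varphi(0)$ were finite, then $A(t)/f(t)\le\int_0^{\varphi(0)-t}f\to0$ as $t\uparrow\varphi(0)$. This contradicts $\rho(0+)=1$, so the twin is strict.

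With $\omega=-df$, Fubini's theorem gives $A(t)=\int_t^\infty\int_{(z,\infty)}f(y-z)\,\omega(dy)\,dz$. Hence $f=A/(\rho\circ G)$ is locally absolutely continuous, and the twin has a density.

By Mills' ratio, $x\mapsto\rho(1-x)$ is regularly varying at zero with index $c^2<1$. Therefore $\rho(v)\ge2(1-v)$ near $1$, and $1/\rho$ is integrable there. Put $S(v)=\int_0^vq$. We have
\[
\rho(v)q(v)=Tq(v)\le\int_0^1q(\min(u,v))\,du=S(v)+(1-v)q(v).
\]
So $S'/S\le2/\rho$ almost everywhere near $1$, and $S(1)<\infty$. Thus $f\in L_2$ and $Tq(v)\to S(1)$, which gives $-\varphi'(v)\sim\rho(v)/S(1)$ as $v\to1$. By Karamata's theorem, $\varphi(1-x)$ is regularly varying at zero with index $1+c^2$. Its inverse $1-G$ has index $1/(1+c^2)=1-\theta^2/2$. Finally,
\[
\lambda_U=2-\lim_{t\to0}\frac{1-G(2t)}{1-G(t)}=2-2^{1-\theta^2/2}.\qedhere
\]
\end{proof}

For example, at $\theta=0.7$ two copulas with tail dependence coefficients $0$ and about $0.31$ give identical predictions of each coordinate from the other.

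\section{Discussion}

For two responses, prediction error can choose among Archimedean families, but it carries almost no evidence that the copula is Archimedean. The first statement is Theorem~\ref{thm:cvpe}. The second is made precise by Corollary~\ref{cor:twin}: if one adds to the Archimedean class a single exchangeable non-Archimedean copula with nondecreasing regression function and no interior fixed point on the diagonal, then prediction risk no longer identifies the members of the class. When elliptical or rotated families are among the candidates and tail behavior matters, CVPE should be accompanied by a criterion that uses the whole conditional distribution.

Several questions remain. Some Archimedean regression functions have slopes below $-1/2$, and we have not characterized them. Theorem~\ref{thm:multi} gives no modulus of continuity. Theorem~\ref{thm:cvpe} assumes known conditional margins and does not cover likelihood-based comparison of a family with its twin.

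\appendix
\section{Appendix}

\subsection{Continuity of the operator $T$}

Let $q\ge0$ be bounded and nondecreasing, with $a=\inf\{v:q(v)>0\}<1$. Define $\varphi(v)=\int_v^1dw/q(w)$ on $(a,1]$. Let $G$ be its inverse, extended by the value $a$ beyond $\varphi(a+)$. Put $f=-G'$, and define $Tq$ on $(a,1)$ by \eqref{eq:T}. For $a=0$ these are the definitions of Section~\ref{sec:setup}.

\begin{lemma}\label{lem:cont}
We have $\int_a^1Tq/q=(1-a)^2/2$. If uniformly bounded speed functions $q_k$ converge to $q$ almost everywhere, then $Tq_k(v)\to Tq(v)$ for every $v\in(a,1)$.
\end{lemma}

\begin{proof}
Substituting $t=\varphi(v)$ gives
\[
\int_a^1\frac{Tq}q=\int_0^\infty\!\!\int_0^\infty f(x)f(x+t)\,dx\,dt=\frac12\Bigl(\int f\Bigr)^2=\frac{(1-a)^2}2 .
\]
For $v>a$, monotonicity and dominated convergence give $\varphi_k(v)\to\varphi(v)$. For $v<a$, Fatou's lemma gives $\varphi_k(v)\to\infty$. Hence $G_k\to G$ pointwise, and convexity gives $f_k\to f$ almost everywhere. Also $\int f_k^2=\int q_k\to\int q=\int f^2$, so $f_k\to f$ in $L_2$. The claim follows from continuity of translation in $L_2$.
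\end{proof}

\subsection{Consistency under the true family}

The following lemma is a local version of the argument of \citet{wald}.

\begin{lemma}\label{lem:wald}
Under \textup{(R1)--(R5)}, for every $\varepsilon>0$,
\[
\max_{i\le N}P\Bigl\{\max_{h\in\mathcal H_N}|\hat\nu_{0,h,-i}-\nu(\bY_i)|\ge\varepsilon\Bigr\}\to0 .
\]
\end{lemma}

\begin{proof}
For each bounded open interval $I$ with rational endpoints, let $\overline\ell_I=\sup_{\nu\in I}\log c_{0,\nu}$ and $\underline\ell_I=\inf_{\nu\in I}\log c_{0,\nu}$. For any $\ell$ among these countably many functions, put $b_\ell(\by)=E\{\ell(\bU)\mid\bY=\by\}$. Fix $\by$ with $f_\bY(\by)>0$ that is a Lebesgue point of every $f_\bY b_\ell$. Almost every value of $\bY$ qualifies. The average
\[
M_h(\ell)=\frac1{N-1}\sum_{l\ne i}K_h(\bY_l-\by)\,\ell(\bU_l)
\]
has mean tending to $f_\bY(\by)b_\ell(\by)$ as $h\to0$, and variance $O(1/(Nh^s))$. By Chebyshev's inequality and (R3),
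\[
\max_{h\in\mathcal H_N}|M_h(\ell)-f_\bY(\by)b_\ell(\by)|=o_p(1).
\]
Let $D=\{\nu\in J_0:|\nu-\nu(\by)|\ge\varepsilon\}$. The Kullback--Leibler inequality, dominated convergence and compactness give intervals $I_1,\dots,I_M$ covering $D$, and an interval $I_0\ni\nu(\by)$, such that
\[
\max_{1\le m\le M}b_{\overline\ell_{I_m}}(\by)<b_{\underline\ell_{I_0}}(\by).
\]
On the kernel window, a polynomial with coefficients in $\Gamma_0$ differs from its intercept by $O(h)$, uniformly in the coefficients. If the intercept lies in $D$ and $h$ is small, all its values on the window therefore lie in a single $I_m$. With probability tending to one, all such polynomials have smaller local likelihood than the constant $\nu(\by)$, for every $h\in\mathcal H_N$. This probability bound does not depend on $i$. Since $\bY_i$ is independent of the other observations, integrating over $\by$ completes the proof.
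\end{proof}

\end{document}
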